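# Library Spacing and the Complexity of Gate Sizing for Coupling-Noise Reduction on a Bus

Claude

*Autonomous unpublished manuscript*

***Abstract*—The fixpoint algorithm of Sinha and Zhou sizes $n$ gates with $k$ sizes each under coupling-noise constraints in at most $nk$ updates. This paper examines how far that bound can be improved on a bus of parallel nets, when noise depends only on ratios of driver sizes and noise margins must be met exactly. If the library sizes form a geometric progression, $O(n\log^4(nk))$ noise evaluations suffice. For every other smooth spacing, including even spacing, any randomized algorithm that accesses the noise model by evaluations needs $\Omega(nk)$ of them. The fixpoint algorithm is then optimal to within a constant factor. The problem stays hard on a bus of identical nets with a fixed, smooth, increasing, efficiently computable noise formula. For each efficiently computable smooth nongeometric spacing, with $k$ in binary, feasibility is NP-hard, and the exponent of $k$ cannot be lowered under the strong exponential time hypothesis. For even spacing, the minimum area cannot be approximated in polynomial time within $n^{c/\log\log n}$, for some $c>0$, unless P = NP.**

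***Index Terms*—Coupling noise, fixpoint, gate sizing, library design, lower bounds, query complexity.**

## I. Introduction

A stronger driver protects its own net from coupling noise and disturbs the neighboring nets. Sinha, Zhou, and Chu [2] and Sinha and Zhou [1] showed that these two monotone effects are enough to make sizing under noise constraints a least-fixpoint problem. Their algorithm starts from the smallest sizes and repeatedly enlarges the driver of a violated net. It accepts any monotone noise model and makes at most $nk$ updates for $n$ gates with $k$ sizes each [1, Sec. III-D].

The algorithm may thus walk every gate through its whole library. Since the library is ordered and the noise is monotone, one might hope to replace the factor $k$ by a power of $\log k$. We study this question on a bus, where each net couples only to the nets beside it. We assume that noise depends only on ratios of sizes, as it does in the switch-level model with fixed capacitances and no wire resistance. There are three results.

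1) A geometric library can be optimized with $O(n\log^4(nk))$ noise evaluations (Theorem 1).

2) For every other smooth spacing, $\Theta(nk)$ evaluations are necessary and sufficient, even with randomization (Theorem 2 and Corollary 2.1). No complexity assumption is used.

3) Hardness persists when all nets are identical and the noise is given by a fixed formula satisfying mild smoothness and computability conditions (Theorems 3 and 4). Here $k$ is written in binary. In particular, it is NP-complete to decide whether
$$s_{i-1}+s_{i+1}\le\lambda_i s_i\qquad(1\le i\le n,\quad s_0=s_{n+1}=0)\tag{1}$$
has a solution in positive integers within given bounds. This holds even if each $\lambda_i$ is arbitrarily close to the number of neighbors of net $i$.

The closest query bound we know is due to Etessami *et al.* [3]. They show that finding the least fixpoint of an arbitrary monotone map on a chain takes linearly many queries. That argument hides a fixpoint at an absolute position and is indifferent to the values of the sizes. By Theorem 1, it cannot carry over to models that depend only on ratios.

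Several explicit monotone integer systems are known to be NP-hard. Those of Lagarias [4] and of Eisenbrand and Rothvoß [5] have one variable that interacts with all the others. Farrell and Levine [6] prove hardness for chip-firing on directed multigraphs, and Best *et al.* [7] obtain strong NP-hardness in their work on ring Petri nets. Briański *et al.* [8] prove hardness for path-like integer programs, using equations, auxiliary variables, and coefficients chosen for each gadget. Section V shares their plan of passing one integer through a series of filters. A bus of identical nets offers much less freedom: it has one inequality per variable, and all couplings are equal and symmetric. We know of no earlier hardness result for (1), or of a separation between libraries by their spacing.

Section II formulates the problem. Section III treats geometric libraries. Section IV proves the lower bound on evaluations, and Section V proves the bounds for a fixed formula. Section VI concludes.

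## II. Problem Formulation

### A. Circuit Modeling

A *bus* has nets $1,\dots,n$, and net $i$ couples only to nets $i\pm1$. If its driver has size $s_i$, its noise is
$$N(i)=f_i(s_{i-1},s_i,s_{i+1}),$$
with one argument omitted at each end of the bus. The function $f_i$ is defined for all positive sizes. As in [1], it is *monotone*: nonincreasing in $s_i$ and nondecreasing in the other arguments. It is *scale-free* if it is unchanged when all its arguments are multiplied by a common factor.

Scale-free models arise as follows. Suppose that driver resistance is inversely proportional to size, capacitances are fixed, wire resistance is neglected, and transition times are proportional to driver resistance. A common scaling of the sizes then only rescales time, so peak noise is unchanged. For identical nets, superposition gives
$$N(i)=\sum_{j=i\pm1}\psi(s_j/s_i).\tag{2}$$
Under these assumptions, Devgan's metric [9] gives the linear model $\psi(z)=az$. The 2π peak formula [10], which is used in [1], gives $\psi(z)=az(1-e^{-b/z})$. Here $a,b>0$ are constants.

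### B. Libraries

A library is a list of sizes $\Lambda_1<\dots<\Lambda_k$. Its *step ratios* are $\rho_j=\Lambda_{j+1}/\Lambda_j$. It is *geometric* if they are all equal.

*Definition 1:* A *smooth spacing* is a twice continuously differentiable function $\theta:[0,1]\to\mathbb R$ with $\theta'>0$. Its library of $k$ sizes is $\Lambda_j=\exp\theta(j/k)$.

Affine functions $\theta$ give geometric libraries. The function $\theta(t)=\ln(1+t)$ gives evenly spaced ones.

### C. Problem Definition

A library size is *admissible* for gate $i$ if it lies between given bounds $l(i)$ and $u(i)$. A vector of admissible sizes is *feasible* if $N(i)\le U(i)$ for all $i$, where $U(i)$ is the noise margin. The problem is to find a feasible vector of minimum area $\sum_i s_i$, or to report that none exists.

The componentwise minimum of two feasible vectors is feasible. Indeed, each net keeps its size from one of the two vectors, and its neighbors are no larger than in that vector. A feasible instance therefore has a least feasible vector, which is optimal [1].

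An *evaluation* returns one value $f_i(a,b,c)$ at arguments chosen by the algorithm. On a bus, the queue traversal of [1] with linear search uses $O(1)$ evaluations per net and per library step taken. It thus uses $O(nk)$ evaluations in total.

## III. Gate-Size Optimization With a Geometric Library

### A. Extending a Pair of Sizes

Write $s_i=\Lambda_1\rho^{x_i-1}$ with integer $x_i$, and let $l_i,u_i\in[1,k]$ be the indices of the size bounds. Trial indices may exceed $k$. Let $P_i(x_{i-1},x_i,x_{i+1})$ be the statement $N(i)\le U(i)$. For a monotone scale-free model it has two properties.

- (P1) It stays true when the index of a neighbor is decreased.
- (P2) It stays true when the same nonnegative integer is added to all its arguments.

If one neighbor is held fixed, both properties hold for the remaining arguments. For (P2), raise all arguments and then lower the fixed one by (P1).

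Consider a segment $p,\dots,q$ of the bus whose outer neighbors are fixed or absent, and let $p\le m<q$. Call a pair $(t,t')$ *extendable* if there are integers $x_m=t,\ x_{m+1}=t',\ x_{m+2},\dots,x_q$ such that

- $x_j\ge l_j$ and $P_j$ holds for $m<j\le q$, and
- $x_{j+1}\le x_j+k$ for $m<j<q$.

For $t'\ge l_{m+1}$, the *greedy extension* starts from $y_m=t$ and $y_{m+1}=t'$. For $j=m+1,\dots,q-1$, it takes the largest $y_{j+1}\in[l_{j+1},y_j+k]$ that satisfies $P_j$. By (P1), binary search finds this value. The extension succeeds if all these values exist and $P_q$ holds.

*Lemma 1:* If $(t,t')$ is extendable and the integers $e,e'$ satisfy $e'\ge\max(0,e)$, the greedy extension succeeds from $(t+e,t'+e')$.

*Proof:* Let $x$ extend $(t,t')$, and put $e_j=y_j-x_j$. Suppose $e_j\ge\max(0,e_{j-1})$, which holds for $j=m+1$. Add $e_j$ to all arguments of $P_j(x_{j-1},x_j,x_{j+1})$, and then lower the first to $y_{j-1}$. This shows that $P_j(y_{j-1},y_j,x_{j+1}+e_j)$ holds. The last argument lies in $[l_{j+1},y_j+k]$, so $y_{j+1}$ exists and $e_{j+1}\ge e_j\ge0$. At $j=q$, the same shift proves $P_q$. ■

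A successful greedy extension is itself an extension. Taking $e=e'=0$, we see that it decides extendability.

### B. Sizing Algorithm

Let $R(t)$ be the least $t'\in[l_{m+1},t+k]$ for which $(t,t')$ is extendable. By Lemma 1 with $(e,e')=(0,1)$, binary search finds it. By Lemma 1 with $(e,e')=(1,1)$, if $R(t)$ exists then so does $R(t+1)$, and
$$R(t+1)\le R(t)+1.\tag{3}$$

Define $L(t)$ in the same way on the left of $m$. Call $t$ *good* if $L(t)$ and $R(t)$ exist and $P_m(L(t),t,R(t))$ holds. If $m$ is an end of the segment, the corresponding side is omitted. By (3), (P1), and (P2), if $t$ is good then $t+1$ is good.

Fig. 1 gives the algorithm. It combines the classical shooting method with nested binary search, which is a standard tool for lattice fixpoints [11].

- Algorithm: *Size*$(p,q)$
- **Input:** A segment whose outer neighbors are fixed or absent
- **Output:** Optimal indices $x_p,\dots,x_q$
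- begin
  1) if $p>q$, return
  2) $m=\lfloor(p+q)/2\rfloor$
  3) find the least good $t\in[l_m,u_m]$ by binary search
  4) if there is none, report no solution; otherwise fix $x_m=t$
  5) call *Size*$(p,m-1)$ and *Size*$(m+1,q)$
- end

Fig. 1. Sizing a bus with a geometric library.

*Theorem 1:* A bus with a monotone scale-free noise model and a geometric library of $k\ge2$ sizes can be sized optimally, or shown to be infeasible, with $O(n\log^4(nk))$ evaluations.

*Proof:* Run *Size*$(1,n)$ and check the resulting vector. An infeasible instance is rejected either in step 4 or by this check.

Otherwise, let $x^*$ be the least feasible vector. Assume inductively that the outer neighbors of the current segment have their values from $x^*$. The vector $x^*$ supplies extensions on both sides of $m$, so $x^*_m$ is good by (P1).

Conversely, a good $t\ge l_m$ gives a vector $y\ge l$ on the segment that has $y_m=t$ and satisfies $P_p,\dots,P_q$. Replace $x^*$ on the segment by $\min(x^*,y)$. The result is admissible. It satisfies the constraints inside the segment by the argument of Section II-C, and those outside by (P1). Since $x^*$ is least, $x_m^*\le t$. Step 3 therefore finds $x_m^*$.

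A greedy extension uses $O(\log(nk))$ evaluations per net. Each call makes $O(\log^2k)$ greedy extensions. The recursion has $O(1+\log n)$ levels, and the segments on each level are disjoint. ■

The proof uses the noise model only through (P1) and (P2).

## IV. A Lower Bound on Noise Evaluations

### A. Runs of Step Ratios

If the step ratios of a library vary, the ratio of two consecutive sizes reveals their position in the library. We show that a scale-free model can use this to hide an independent constraint for every third net and every position.

*Definition 2:* A *run* of length $\ell\ge3$ is a strictly monotone sequence of $\ell$ consecutive step ratios whose minimum $\alpha$ and maximum $\beta$ satisfy
$$\beta<2,\qquad \beta-1<2(\alpha-1).\tag{4}$$

*Theorem 2:* Let a library contain a run of length $\ell$, and let $n$ be a positive multiple of 3. Suppose a randomized algorithm decides the feasibility of buses of $n$ nets over this library, for all monotone scale-free noise models, with error probability at most $1/3$. Then it makes at least $n(\ell-2)/300$ evaluations in the worst case.

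### B. The Bus

Renumber the library so that the run is $\rho_1,\dots,\rho_\ell$. Make $\Lambda_1,\dots,\Lambda_\ell$ the admissible sizes of every gate. From (4),
$$1+\beta-\alpha<\alpha,\qquad\beta<\alpha^2.\tag{5}$$
Consider a ratio of two admissible sizes that exceeds 1. It is at least $\alpha$. If it is also at most $\beta$, the two sizes are consecutive, by (5).

Divide the bus into $r=n/3$ triples. Label the nets
$$(\text{high},\text{middle},\text{low}),\ (\text{low},\text{middle},\text{high}),\ (\text{high},\text{middle},\text{low}),\ \dots$$
The *mate* of a high or low net is its neighbor in the adjacent triple. A net and its mate have the same label.

Let $X$ be a 0–1 matrix with rows $j=1,\dots,r$ and columns $Q=2,\dots,\ell-1$, and set $X_{j,\ell}=0$. Let $\chi_j$ be the piecewise linear function through $(0,0)$, $(1,1)$, and the points
$$\left(1/\rho_{Q-1},\ \ 2-\rho_Q+\eta X_{j,Q}\right),\qquad Q=2,\dots,\ell,\tag{6}$$
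with $\chi_j(z)=z$ for $z\ge1$. The sequences $1/\rho_{Q-1}$ and $2-\rho_Q$ lie in $(0,1)$ and are strictly monotone in the same direction. Hence, for every sufficiently small $\eta>0$, all $\chi_j$ are strictly increasing for every $X$. Fix such an $\eta$.

We use the linear model $\psi(z)=z$, except that the low net of triple $j$ acts on its middle net through $\chi_j$. This model is monotone and scale-free.

Within one triple, write
$$A=\frac{s_{\rm high}}{s_{\rm middle}},\quad B=\frac{s_{\rm middle}}{s_{\rm low}},\quad \mu=\frac{s_{\text{mate of high}}}{s_{\rm high}},\quad \nu=\frac{s_{\text{mate of low}}}{s_{\rm low}}.$$
Choose the margins so that the constraints on the high, middle, and low nets are
$$\mu+\frac1A\le1+\frac1\alpha,\qquad A+\chi_j(1/B)\le2,\qquad \nu+B\le1+\beta.\tag{7}$$
An end net has no mate, and we lower its margin by 1. Its constraint is then (7) with the missing quotient set to 1.

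*Lemma 2:* This bus is feasible if and only if $X$ has an all-zero column.

*Proof:* Take a feasible vector. We first prove two implications in each triple.

Suppose $\mu\ge1$. The high constraint gives $A\ge\alpha$. The middle constraint then gives $\chi_j(1/B)<1$, so $B>1$, and hence $B\ge\alpha$. The low constraint gives $\nu\le1+\beta-\alpha<\alpha$. Thus
$$\mu\ge1\ \Longrightarrow\ A,B\ge\alpha\ \text{ and }\ \nu\le1.\tag{8}$$

Suppose $\nu\ge1$. The low constraint gives $B\le\beta$. If $B\le1$, the middle constraint gives $A\le1$. Otherwise $B=\rho_{Q-1}$ for some $2\le Q\le\ell$, and (6) gives $A\le\rho_Q\le\beta$. In both cases, $\mu\le1+1/\alpha-1/\beta\le1+\beta-\alpha<\alpha$. Thus
$$\nu\ge1\ \Longrightarrow\ A,B\le\beta\ \text{ and }\ \mu\le1.\tag{9}$$

Of $\mu$ and $\nu$, one belongs to the left end of the triple and one to the right end. The right quotient of a triple is the reciprocal of the left quotient of the next triple. The first left quotient is 1, so (8) and (9) show inductively that every left quotient is at least 1. The same induction from the other end shows that every right quotient is at least 1. All quotients therefore equal 1.

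Now (8) and (9) both apply, so $A,B\in[\alpha,\beta]$. Each triple has high, middle, and low sizes $\Lambda_{Q+1},\Lambda_Q,\Lambda_{Q-1}$ for some $2\le Q\le\ell-1$. Mates have equal sizes, so $Q$ is the same in all triples.

Finally, every vector of this form satisfies the high and low constraints. Its middle constraint in triple $j$ reads $2+\eta X_{j,Q}\le2$. It is therefore feasible exactly when column $Q$ is zero. ■

### C. Counting Evaluations

What remains is the standard lower bound for an OR of ANDs (compare [12]). We include the argument.

*Proof of Theorem 2:* The margins and size bounds do not depend on $X$. An evaluation, even at sizes outside the library, can be answered by reading at most two entries of $X$. Suppose the algorithm reads at most $T$ entries.

Draw $X$ by placing a single 1 in each column, in independent uniformly random rows. Obtain $X'$ by erasing the 1 from a uniformly random column. By Lemma 2, $X$ gives an infeasible bus and $X'$ gives a feasible one. When run with the same random bits, the algorithm must answer differently on them with probability at least $1/3$. This can happen only if its run on $X$ reads the erased entry.

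At most $10T/r$ columns have more than $r/10$ entries read. Next, fix one column and condition on the random bits and on all other columns. Until its 1 is found, the entries of this column are read in a fixed order. The 1 is therefore among the first $r/10$ entries read there with probability at most $1/10$.

The erased column is independent of the run on $X$, so
$$\frac13\le\frac{10T}{r(\ell-2)}+\frac1{10}.$$
Hence $T\ge r(\ell-2)/50$. The number of evaluations is at least $r(\ell-2)/100=n(\ell-2)/300$. ■

*Corollary 2.1:* Fix a smooth spacing $\theta$, and consider buses of $n\ge3$ nets with monotone scale-free noise models. For large $k$, the worst-case number of evaluations needed for optimal sizing, with or without randomization, is
$$O(n\log^4(nk))\ \text{ if $\theta$ is affine},\qquad \Theta(nk)\ \text{ otherwise}.$$
The constant in the lower bound depends on $\theta$.

*Proof:* The upper bounds are Theorem 1 and [1]. If $\theta$ is not affine, choose an interval on which $\theta''$ does not vanish and $\theta'$ varies by a factor of at most $3/2$. The $\Omega(k)$ step ratios in this interval are strictly monotone. They satisfy $\rho_j-1=(\theta'(j/k)+o(1))/k$ uniformly, so they form a run for large $k$. Apply Theorem 2. If 3 does not divide $n$, append one or two nets that neither cause nor receive noise. ■

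*Corollary 2.2:* For the library $\{1,\dots,k\}$ with $k\ge6$, and $n$ a multiple of 3, at least $n(\lfloor k/2\rfloor-2)/300$ evaluations are needed. This holds even if the noise model is promised to lie within any given $\eta>0$ of the linear model.

*Proof:* The ratios $1+1/j$ with $\lceil k/2\rceil\le j<k$ form a run. Even spacing gives $1/\rho_{Q-1}=2-\rho_Q$. By (6), $|\chi_j(z)-z|\le\eta$ for all $z$. ■

## V. Lower Bounds for a Fixed Noise Formula

### A. Problem Definition

Section IV conceals information in the noise model. We now make the model public and the nets identical.

Fix a strictly increasing function $\psi$ on $(0,\infty)$. Assume that it is twice continuously differentiable near 1, with $\psi'(1)>0$. Assume also that it is *efficiently computable* near 1, meaning that $b$ bits of its value take time polynomial in $b$. Both formulas of Section II-A qualify when their constants are rational. A *uniform bus* has the noise model (2) with this $\psi$.

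We subtract $\psi(1)$ per neighbor from each noise and margin, and divide by $\psi'(1)$. Put
$$\varphi(t)=\frac{\psi(e^t)-\psi(1)}{\psi'(1)},\qquad t_i=\ln\frac{s_{i+1}}{s_i},\qquad t_0=t_n=0.$$
The constraints become
$$\varphi(-t_{i-1})+\varphi(t_i)\le U(i).\tag{10}$$
A margin of 0 now means the noise that the net has when all sizes are equal. We have $\varphi(0)=0$. Fix $C\ge1$ such that $|\varphi'(t)-1|\le C|t|$ for $|t|\le1/C$.

### B. Pairing Nets

Let $n$ be even, and call nets $2j-1$ and $2j$ the $j$th *pair*. Suppose the two gates of each pair have the same admissible sizes, and that the logarithms of these sizes are at least $h>0$ apart.

Between pairs $j$ and $j+1$ we place an interval $[a_j,b_j]$, called a *link*. A link $[a,b]$ is *narrow* if
$$0\le b-a<(1-2C\tau)h,\qquad\text{where }\tau=\max(|a|,|b|,h).\tag{11}$$

*Lemma 3:* Let $n\ge4$ and let all links be narrow. Set $U(2j)=\varphi(b_j)$ and $U(2j+1)=\varphi(-a_j)$, and let $U(1),U(n)\in[0,h/4]$. An admissible vector is feasible if and only if the two sizes in each pair are equal and $t_{2j}\in[a_j,b_j]$ for every link.

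*Proof:* Sufficiency follows by substitution in (10).

For necessity, note that (11) implies $C\tau<1/2$. Hence $\varphi(h)\ge(1-C\tau)h>h/2$. Also, both $\varphi(b)-\varphi(a)$ and $\varphi(-a)-\varphi(-b)$ are at most
$$(1+C\tau)(b-a)<(1-C\tau)h\le\varphi(h).$$
For odd $i$, either $t_i=0$ or $|t_i|\ge h$. For such $i$, the inequality $\varphi(t_i)<\varphi(h)$ therefore forces $t_i\le0$.

Net 1 gives $t_1\le0$. If $t_{2j-1}\le0$, then net $2j$ gives $t_{2j}\le b_j$. Net $2j+1$ then gives
$$\varphi(t_{2j+1})\le\varphi(-a_j)-\varphi(-b_j)<\varphi(h),$$
so $t_{2j+1}\le0$. By induction, $t_{2j-1}\le0$ and $t_{2j}\le b_j$ throughout.

From the other end, net $n$ gives $t_{n-1}\ge0$. If $t_{2j+1}\ge0$, then net $2j+1$ gives $t_{2j}\ge a_j$. Net $2j$ then gives $\varphi(-t_{2j-1})\le\varphi(b_j)-\varphi(a_j)<\varphi(h)$, so $t_{2j-1}\ge0$. This proves the opposite inequalities. ■

The unused margin at a link is worth less than one library step. It is lost to rounding at the next pair, so it cannot accumulate along the bus.

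To obtain rational margins, we specify each link by an *inner* interval that lies in the interior of a narrow *outer* interval. Each margin is chosen between its inner and outer values, and is rational in the original units. By Lemma 3:

- every admissible vector with equal pairs that obeys the inner links is feasible;
- every feasible vector has equal pairs and obeys the outer links.

Since $\varphi'\ge1/2$ on the relevant range, $O(b)$ bits suffice when the inner and outer endpoints are at least $2^{-b}$ apart.

Both reductions below arrange the pairs as
$$\text{base},\ \text{test}_1,\ \text{base},\ \text{test}_2,\ \dots,\ \text{test}_L,\ \text{base},\tag{12}$$
so that $n=4L+2$. All base pairs have the same admissible sizes. The link leaving a test pair is the negative of the link entering it. In a feasible vector, the logarithms of two successive base sizes then differ by less than $h$. Thus *all base pairs have the same size*.

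### C. Hardness of Feasibility

The strong exponential time hypothesis (SETH) [13] states that for every $\varepsilon>0$ there is a $w$ such that $w$-SAT on $v$ variables cannot be solved in time $O(2^{(1-\varepsilon)v})$.

In the next theorem the library has $H$ sizes. As in [1], $k$ bounds the number of admissible sizes of any one gate. The number $H$ and the indices of the size bounds are written in binary.

*Theorem 3:* Fix $\psi$ as in Section V-A, an efficiently computable smooth spacing $\theta$ that is not affine, and $\delta>0$. Deciding the feasibility of a uniform bus over the libraries of $\theta$ is NP-hard. Under SETH, it cannot be done in time $O(n^dk^{1-\varepsilon})$ for any constants $d$ and $\varepsilon>0$. Both statements hold when $H\le k^4$, the margins have $O(\log k)$ bits, and $|U(i)|\le\delta$ in (10).

*Proof:* We reduce from simultaneous incongruences. We are given $L$ conditions $q\not\equiv r\pmod m$, each with its own $m\ge2$ and $0\le r<m$, and a common multiple $K$ of the moduli. The question is whether some integer $q$ satisfies them all.

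*Step 1: Sizes.* Fix a rational point $t^\circ\in(0,1)$ with $\theta''(t^\circ)\ne0$. In Steps 1 and 2, implied constants depend only on $\theta$, $t^\circ$, and $\psi$. Let $M$ be a sufficiently large integer constant, and put
$$R=MK,\quad k=R+1,\quad H=R^4,\quad j_0=\lfloor Ht^\circ\rfloor,\quad g=\theta'(j_0/H)/H.$$
For a modulus $m$, put $P=Mm\le R$ and $g_m=g/(1-1/P)$.

Near $t^\circ$, the derivative of $\theta'$ is bounded away from zero. There is consequently an index $j_m$ with
$$|j_m-j_0|/H=O(1/P),\qquad \theta'(j_m/H)=Hg_m+O(1/H).$$
Bisection finds such an index in polynomial time, using difference quotients to approximate $\theta'$.

Use arrangement (12), with one test pair per condition. The base gates have admissible sizes $\Lambda_{j_0+Q}$ for $0\le Q\le R$. The test gates for a condition $(m,r)$ have admissible sizes $\Lambda_{j_m+x}$ for $0\le x\le R$. Consecutive logarithms differ by $g(1+O(R/H))$ for base gates and by $g_m(1+O(R/H))$ for test gates. We may therefore take $h=g(1-1/R)$.

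*Step 2: Links.* Define
$$D=(Q-x)-\frac{Q/M-r}{m},\qquad c=\theta(j_m/H)-\theta(j_0/H)+\frac{g_mr}{m}.$$
We have $g_mx-gQ=-g_m(D-r/m)$. Taylor's formula, whose error here is $O(R^2/H^2)$, gives
$$\ln\frac{\Lambda_{j_m+x}}{\Lambda_{j_0+Q}}=c-g_m(D+e),\qquad |e|=O(R^2/H)\le\frac1{8m}.\tag{13}$$
For the link entering this test pair, take the inner and outer intervals
$$c-g_m\left[\frac7{8m},\,1-\frac7{8m}\right]\qquad\text{and}\qquad c-g_m\left[\frac6{8m},\,1-\frac6{8m}\right].$$
The outer interval has $\tau=O(1/P)$ and width $g_m(1-3/(2m))$. Condition (11) becomes
$$1-\frac3{2m}<(1-2C\tau)(1-1/R)(1-1/P).$$
The right side is $1-O(1/(Mm))$. The link is thus narrow once $M$ exceeds a constant independent of $m$. All margins are $O(1/M)$, so they lie in $[-\delta,\delta]$ for large $M$. They need $O(\log k)$ bits.

*Step 3: Equivalence.* Suppose $q\in[0,K)$ satisfies all the conditions. Set $Q=Mq$, and set $x=Q-\lceil(q-r)/m\rceil$ in each test pair. Then $0\le x\le R$ and $D\in[1/m,1-1/m]$. By (13), the inner links hold, so the bus is feasible.

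Conversely, a feasible vector has a common base index $Q$. The outer links and (13) give $D\in[5/(8m),1-5/(8m)]$ in every test. Let $q$ be an integer nearest to $Q/M$. The number $(Q-x)-(q-r)/m$ is within $1/(2m)$ of $D$, so it lies strictly between 0 and 1. Hence $q\not\equiv r\pmod m$ for every condition.

*Step 4: Satisfiability.* We use the Chinese remainder encoding of Stockmeyer and Meyer [14], with the grouping of variables that is usual in SETH reductions [15].

Partition the $v$ variables of a $w$-CNF formula into groups. Give a group of $b$ variables a prime $p\ge2^b$, using distinct primes for distinct groups. Read its assignment from the last $b$ bits of $q\bmod p$. Every assignment to the formula is represented by some $q$.

For each clause, let $m$ be the product of the primes of the groups that it meets. Forbid every residue modulo $m$ that falsifies the clause. Let $K$ be the product of all the primes. The conditions are solvable exactly when the formula is satisfiable.

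With $w=3$, singleton groups, and the first $v$ primes, the reduction takes polynomial time. This proves NP-hardness.

For the SETH bound, assume $d\ge1$ and $\varepsilon<1$. Use a constant number $G\ge2dw/\varepsilon$ of groups, each with at most $b=\lceil v/G\rceil$ variables. Bertrand's postulate supplies $G$ primes in $[2^b,2^{b+G}]$. Then $k=O(2^v)$, while $n$ and the construction time are at most $2^{wv/G}\operatorname{poly}(v)$. An $O(n^dk^{1-\varepsilon})$ algorithm would solve $w$-SAT in time $2^{(1-\varepsilon/2)v}\operatorname{poly}(v)$ for every $w$, contradicting SETH. ■

For the linear model, this locates a sharp threshold. Let $d_i$ be the number of neighbors of net $i$.

*Corollary 3.1:* Consider (1) with rational $\lambda_i$ and positive integer bounds on each $s_i$, written in binary. Integer feasibility is decidable in polynomial time if $\lambda_i\ge d_i$ for all $i$. For every fixed $\delta>0$, it is NP-complete when $|\lambda_i-d_i|\le\delta$ for all $i$.

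*Proof:* If $\lambda_i\ge d_i$, then (P1) and (P2) hold for the integer sizes themselves, so Fig. 1 applies. For hardness, use Theorem 3 with $\psi(z)=z$ and $\theta(t)=\ln(1+t)$, and multiply all sizes by $H$. A feasible vector is a certificate of polynomial length. ■

### D. Hardness of Approximating the Area

For $\xi\in\mathbb Q^d$, let $\|\xi\|$ be the largest distance from a coordinate of $\xi$ to its nearest integer. We use the following known hardness result for simultaneous Diophantine approximation; see [16] and the earlier work that it strengthens.

There is a constant $c_0>0$ such that, with $\gamma=\lfloor d^{c_0/\log\log d}\rfloor$, it is NP-hard to distinguish the following two cases, given $\xi\in\mathbb Q^d$, a positive integer $Z$, and a rational $\varepsilon>0$.

- (i) Some integer $q\in[1,Z]$ has $\|q\xi\|\le\varepsilon$.
- (ii) Every integer $q\in[1,\gamma Z]$ has $\|q\xi\|>\gamma\varepsilon$.

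*Theorem 4:* Fix $\psi$ as in Section V-A. Consider feasible uniform buses in which every gate may take any size in $\{1,\dots,k\}$, with $k$ in binary. There is a constant $c>0$ such that no polynomial-time algorithm approximates their minimum area within $n^{c/\log\log n}$, unless P = NP.

*Proof:* We may assume that $d$ is large and that $\xi\in[0,1)^d$. We may also assume $\gamma\varepsilon<1/2$, since otherwise case (ii) is impossible.

*Step 1: Construction.* Use arrangement (12) with $d+1$ test pairs, so that $n=4d+6$. Put $M=n^3$. Let $q_0$ be the least common denominator of $\xi$, and put $k=M\max(2Z,q_0)$.

We build one bus for each power of two $T$ with $1\le T\le Z$. Set $Y=M\gamma T/8$ and $h=1/Y$. The links are the logarithms of the following ranges for the ratio of test size to base size.

| Test pair | Inner range | Outer range |
|---|---|---|
| $j=1,\dots,d$ | $1-(\xi_j\pm\varepsilon/T)/M$ | $1-(\xi_j\pm2\varepsilon/T)/M$ |
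| $d+1$ | $1-1/M$ | $1-1/M\pm1/(2MY)$ |

Each outer range has length at most $h/4$ and lies within $O(1/M)$ of 1. Its link is therefore narrow. The logarithms of distinct positive integers up to $Y$ are at least $h$ apart. Hence Section V-B applies to every feasible vector whose sizes are at most $Y$. Vectors with equal pairs that obey the inner links are feasible at any sizes, by substitution in (10).

*Step 2: Feasible vectors.* Given $q$, give the base gates size $Mq$. Give test pair $j\le d$ the size $Mq-z_j$, where $z_j$ is an integer nearest to $q\xi_j$. Give the last test pair size $Mq-q$. All these sizes lie in $[1,Mq]$, and they obey the inner links whenever $\|q\xi\|\le\varepsilon q/T$.

Taking $q=q_0$ shows that every bus is feasible. In case (i), the bus with $T\le q<2T$ has a feasible vector of area at most $2nMT$.

*Step 3: In case (ii), some gate is large.* Suppose a feasible vector has all sizes at most $Y$, and let $Q$ be its common base size. The last test puts $Q/M$ within $1/(2M)$ of an integer. Thus $Q=Mq$ for an integer $q$ with $1\le q\le\gamma T/8$. The other tests give $\|q\xi\|\le2\varepsilon q/T\le\gamma\varepsilon/4$. This contradicts (ii). Every feasible vector therefore has a size exceeding $Y$.

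*Step 4: All sizes are comparable.* Choose a positive upper bound $E=O(1/M)$ on the margins. For large $n$, we have $4Cn^2E<1$. We claim that every feasible vector has $t_i\le2iE$.

This holds for $i=0$. Suppose it holds for $i-1$ and fails for $i$. Since $\varphi(t)\ge t-Ct^2/2$ for $|t|\le1/C$, the left side of (10) exceeds
$$\varphi(-2(i-1)E)+\varphi(2iE)\ge2E-4Cn^2E^2>E.$$
This is a contradiction, which proves the claim. By symmetry, $|t_i|\le2nE$. Any two sizes are thus within a factor $\exp(2n^2E)<2$ of each other.

In case (ii), every feasible vector of every bus therefore has area greater than $nY/2=nM\gamma T/16$. Running an approximation algorithm with ratio below $\gamma/32$ on the $O(1+\log Z)$ buses would distinguish the two cases. Since $n=\Theta(d)$, the theorem follows. ■

## VI. Conclusion

On a bus with monotone scale-free noise, the fixpoint algorithm of [1] makes an asymptotically optimal number of noise evaluations for every smooth spacing except the geometric one. For geometric libraries, the factor $k$ can be replaced by a polylogarithmic factor. Under the smoothness and computability assumptions of Section V, the other spacings remain hard even for identical nets and a known formula. The lower bounds also apply to sizing under joint noise and timing constraints, since the deadline may be made loose.

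These are worst-case results for finely graded libraries and exact margins. They do not exclude faster algorithms that may exceed the margins by a fixed tolerance. For a fixed formula on a single bus, Theorem 3 shows under SETH that the exponent of $k$ cannot be lowered. Whether the full product $nk$ is needed in that setting remains open.

## References

[1] D. Sinha and H. Zhou, "Gate-size optimization under timing constraints for coupling-noise reduction," *IEEE Trans. Comput.-Aided Des. Integr. Circuits Syst.*, vol. 25, no. 6, 2006.

[2] D. Sinha, H. Zhou, and C. Chu, "Optimal gate sizing for coupling-noise reduction," in *Proc. Int. Symp. Physical Design*, 2004, pp. 176–181.

[3] K. Etessami, C. Papadimitriou, A. Rubinstein, and M. Yannakakis, "Tarski's theorem, supermodular games, and the complexity of equilibria," in *Proc. Innovations in Theoretical Computer Science*, 2020.

[4] J. C. Lagarias, "The computational complexity of simultaneous Diophantine approximation problems," *SIAM J. Comput.*, vol. 14, no. 1, pp. 196–209, 1985.

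[5] F. Eisenbrand and T. Rothvoß, "Static-priority real-time scheduling: Response time computation is NP-hard," in *Proc. Real-Time Systems Symp.*, 2008.

[6] M. Farrell and L. Levine, "CoEulerian graphs," *Proc. Amer. Math. Soc.*, vol. 144, pp. 2847–2860, 2016.

[7] E. Best, R. Devillers, P. Jančar, and M. Ošťádal, "Complexity of liveness in ring Petri nets and of halting in chip-firing on simple digraphs," arXiv:2610.23523, 2026.

[8] M. Briański, A. Lassota, K. Pekárková, M. Pilipczuk, and J. Reuter, "On integer programs that look like paths," arXiv:2510.22430, 2025.

[9] A. Devgan, "Efficient coupled noise estimation for on-chip interconnects," in *Proc. Int. Conf. Computer-Aided Design*, 1997.

[10] J. Cong, D. Z. Pan, and P. V. Srinivas, "Improved crosstalk modeling for noise constrained interconnect optimization," in *Proc. Asia South Pacific Design Automation Conf.*, 2001, pp. 373–378.

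[11] C. Dang, Q. Qi, and Y. Ye, "Computations and complexities of Tarski's fixed points and supermodular games," arXiv:2005.09836, 2020.

[12] M. Saks and A. Wigderson, "Probabilistic Boolean decision trees and the complexity of evaluating game trees," in *Proc. Symp. Foundations of Computer Science*, 1986.

[13] R. Impagliazzo and R. Paturi, "On the complexity of k-SAT," *J. Comput. Syst. Sci.*, vol. 62, no. 2, pp. 367–375, 2001.

[14] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," in *Proc. Symp. Theory of Computing*, 1973.

[15] M. Pătraşcu and R. Williams, "On the possibility of faster SAT algorithms," in *Proc. Symp. Discrete Algorithms*, 2010.

[16] F. Eisenbrand and T. Rothvoß, "New hardness results for Diophantine approximation," in *Proc. APPROX*, 2009.
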